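# Satisfying 51% of a Feasible System of Strict Linear Inequalities Is P-Hard under Randomized Quasi-NC Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $Ax=0,\ x>0$ is feasible, a single projection of a random vector is likely to give, up to sign, a null vector of $A$ with at least half of its entries positive. We prove that reaching the fraction $\frac12+\varepsilon$ is P-hard for every fixed $\varepsilon>0$, even if $A$ and some solution have small integer entries. The reduction is randomized, and takes polylogarithmic time on quasi-polynomially many processors.

**Keywords:** linear homogeneous systems, Chubanov's method, perceptron, parallel complexity, inapproximability

**Contents**

1. Introduction
2. Preliminaries
3. Random linear forms
4. The basic construction
5. From norms to signs
6. Consequences for algorithms
7. Concluding remarks

## 1 Introduction

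Let $A$ be an integer $m\times n$ matrix of rank $m<n$, and let $P_A$ be the orthogonal projection onto its null space $\mathcal N_A$. Chubanov's method [2] for the system

$$Ax=0,\quad x>0 \tag{1}$$

is built on a Basic Procedure, which updates a probability vector $y$ in an attempt to make $z=P_Ay$ positive. We write

$$K(z):=\{k : z_k\le 0\}$$

for the set of violated inequalities. Roos [19] proposed to repair all of them in one step, and showed that $1/\|z\|^2$ then grows by at least $|K(z)|$. In his experiments these sets were large and the savings considerable. He asked whether large sets also yield a better iteration bound, and whether they can accelerate Von Neumann's procedure, the dual of the perceptron.

We look for the limit of this idea. Suppose that a method may stop as soon as $K(z)$ is no longer large, and that an iteration may contain any computation that parallelizes well, such as projecting and rescaling. Do polylogarithmically many iterations then suffice?

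There is some reason to hope so. Linear programming is P-hard because it can express Horn formulas [5], and for a satisfiable Horn formula the idea works perfectly. Start with all variables false and repair all violated clauses in each round. No clause is violated twice, so within $\lceil 1/\varepsilon\rceil$ rounds one meets an assignment that violates at most a fraction $\varepsilon$ of them.

We show that linear inequalities behave in the opposite way. Call a randomized parallel algorithm *fast* if on inputs of length $\ell$ it takes time $(\log \ell)^{O(1)}$ on $2^{(\log \ell)^{O(1)}}$ processors. These are the resources of randomized quasi-NC. Our lower bounds use the following quasi-polynomial form of the conjecture $\mathrm P\ne\mathrm{NC}$.

> **(H)** Some problem in P has no fast algorithm with error probability at most $\frac13$.

For every fixed $\varepsilon>0$ we obtain the following results.

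- There is a fast reduction from circuits to systems (1) that has the following property with probability at least $0.9$. If the circuit accepts, (1) has an integer solution with entries at most $n$. If it rejects, every $x\in\mathcal N_A$ has $|K(x)|\ge(\frac12-\varepsilon)n$ (Theorem 5.3).
- Under (H), no fast algorithm finds $x\in\mathcal N_A$ with $|K(x)|<(\frac12-\varepsilon)n$ for all feasible systems (Corollary 6.1). The constant $\frac12$ is best possible.
- Under (H), no learner that outputs a halfspace can learn halfspaces in $\mathbf R^d$ with margin $\gamma$ to accuracy $\frac12+\varepsilon$ in time polylogarithmic in $d/\gamma$, even with quasi-polynomially many processors (Corollary 6.3). For such learners this gives a conditional negative answer to a question of Long and Servedio [16].

Along the way we find that, under (H), the minimum of $\|x\|_p$ over an affine subspace has no fast approximation algorithm for any fixed rational $p>1$ other than $2$ (Corollary 6.4).

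Let us compare this with earlier work. Serna [21] and Megiddo [17] proved that it is P-hard to approximate the optimal value or an optimal solution of a linear program. Kalai, Raz and Regev [11] proved hardness of approximating the value over a fixed polyhedron, by a quasi-polynomial reduction. None of these results allows a constant fraction of the constraints to be ignored. The hardness result of Vitter and Lin [22] for learning halfspaces in parallel likewise needs an error that tends to zero. The threshold $\frac12$ is known from the NP-hardness of *almost* feasible systems [6, 8]. Those results cannot extend to feasible systems unless P = NP. On the algorithmic side, the recent method of [10] takes only logarithmically many long steps, but each contains a long sequential loop. The parallel time of the classification algorithms in [13, 16] is a power of $1/\gamma$.

Our proof borrows several ideas. Following a deterministic computation by means of random fingerprints comes from the no-signaling proofs of Kalai, Raz and Rothblum [12], on which [11] is based. The Fourier description of such proofs by signed measures is due to Chiesa, Manohar and Shinkar [1]. Our fingerprint is a linear version of Merkle's hash tree [18]. Stable random variables were used to measure $\ell_p$-norms by Indyk [9], and skewed ones by Li [15]. Two things are new. We construct a proof system that stays sound for signed measures that are bounded only in $\ell_p$, with $p$ arbitrarily close to $2$. We then use skewed stable variables to turn a gap in the norm into a gap in the number of violated inequalities, without losing feasibility.

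Section 2 fixes the notation and gives a Fourier estimate. Section 3 constructs the fingerprints. Section 4 uses them to reduce a circuit to a norm minimization problem, and Section 5 passes from there to system (1). The corollaries are derived in Section 6, and Section 7 discusses what remains open.

## 2 Preliminaries

Parallel algorithms are uniform families of Boolean circuits, or PRAMs, with access to random bits. Bounds on time and processors are assumed to hold for all inputs. A composition of two fast algorithms is fast.

A *circuit* with $N\ge2$ gates specifies two indices $t',t''<t$ for each $t=2,\dots,N$. Its vector of values $s\in\{0,1\}^N$ is given by

$$s_1=1,\qquad s_t=1+s_{t'}s_{t''}\pmod 2. \tag{2}$$

The circuit *accepts* if $s_N=1$ and *rejects* otherwise. Since (2) describes NAND gates, deciding acceptance is P-complete [14]. So (H) says that this problem has no fast algorithm. We can always increase $N$ by inserting idle gates before the last one.

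We fix a rational number $p\in(1,2)$ and put $p'=p/(p-1)>2$. Constants in $O(\cdot)$ may depend on $p$, and later on $\varepsilon$. The all-one vector is denoted by $e$.

Let $\mathbf F$ be a field with $q$ elements, where $q$ is a power of $2$. We regard $s$ as a vector in $\mathbf F^N$. Let $\chi:\mathbf F\to\{-1,1\}$ be a nonconstant map with $\chi(a+b)=\chi(a)\chi(b)$. If $\eta$ is uniformly distributed in $\mathbf F^D$, then

$$\mathbf E\,\chi(\eta^T\sigma)=\begin{cases}1&\text{if }\sigma=0,\\0&\text{otherwise.}\end{cases} \tag{3}$$

We measure how far a random vector $\xi\in\mathbf F^D$ is from being uniform by

$$\operatorname{bias}(\xi):=\Big(\sum_{\sigma\ne0}\big|\mathbf E\,\chi(\xi^T\sigma)\big|^{p'}\Big)^{1/p'}.$$

Here a matrix, or a pair of matrices, counts as the vector of its entries.

Our unknowns are real numbers $w(\lambda)$, indexed by $\lambda\in\mathbf F^N$. Only a small part of them will be used. Their intended values are

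$$w^*(\lambda):=\chi(\lambda^Ts).$$

Given $w$, the *score* of a random vector $\lambda\in\mathbf F^N$ is the number

$$\rho(\lambda):=\mathbf E\,[\,w(\lambda)\,w^*(\lambda)\,].$$

Scores occur only in the analysis, because the reduction does not know $s$.

With a linear map $\Phi:\mathbf F^D\to\mathbf F^N$ we associate the real vector $u_\Phi$ with entries

$$u_\Phi(\sigma):=q^{-D}\sum_{\eta\in\mathbf F^D}w(\Phi\eta)\,\chi(\eta^T\sigma),\qquad \sigma\in\mathbf F^D. \tag{4}$$

It depends linearly on $w$.

**Lemma 2.1** *If $w=w^*$, then $u_\Phi$ has one entry $1$ and all other entries $0$. For arbitrary $w$, any random $\xi\in\mathbf F^D$ and uniform $\eta\in\mathbf F^D$,*

$$|\rho(\Phi\xi)-\rho(\Phi\eta)|\le\operatorname{bias}(\xi)\,\|u_\Phi\|_p .$$

**Proof:** Put $\sigma^*=\Phi^Ts$, so that $w^*(\Phi\xi)=\chi(\xi^T\sigma^*)$. By (3), the choice $w=w^*$ makes $u_\Phi$ the indicator of $\sigma^*$. For general $w$, (3) and (4) give $w(\Phi\xi)=\sum_\sigma u_\Phi(\sigma)\chi(\xi^T\sigma)$. As $\mathbf F$ has characteristic $2$, it follows that

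$$\rho(\Phi\xi)=\sum_\sigma u_\Phi(\sigma+\sigma^*)\,\mathbf E\,\chi(\xi^T\sigma).$$

For $\eta$ in place of $\xi$ only the term $\sigma=0$ remains. Hölder's inequality, applied to the other terms, completes the proof. $\square$

## 3 Random linear forms

We need a random vector in $\mathbf F^N$ that takes few values, and in which any three entries can be made uniform and independent of the others at little cost in score. We fix an integer $r$ with

$$r(p'-2)\ge p'+4. \tag{5}$$

The construction rests on the following estimate.

**Lemma 3.1** *Let $k\ge r$ and $1\le a\le3$. If $H\in\mathbf F^{(k+1)\times k}$ and $G\in\mathbf F^{k\times a}$ are independent and uniform, then $\operatorname{bias}(H,HG)\le 2/q$.*

**Proof:** Write $\sigma=(Y,X)$ with $Y\in\mathbf F^{(k+1)\times k}$ and $X\in\mathbf F^{(k+1)\times a}$, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. Averaging first over $H$, we get from (3)

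$$\mathbf E\,\chi\big(\langle Y,H\rangle+\langle X,HG\rangle\big)=\mathbf E\,\chi\big(\langle Y+XG^T,H\rangle\big)=\Pr[\,XG^T=Y\,].$$

This vanishes if $X=0$ and $Y\ne0$. Suppose that $X$ has rank $i\ge1$. The $k$ columns of $XG^T$ are independent and uniform in the column space of $X$. So the probability equals $q^{-ik}$ for $q^{ik}$ matrices $Y$, and zero for the others.

A matrix $X$ of rank $i$ is the product of a $(k+1)\times i$ matrix and an $i\times a$ matrix. Hence there are at most $q^{i(k+4)}$ of them. Using (5) we obtain

$$\operatorname{bias}(H,HG)^{p'}\le\sum_{i=1}^3q^{i(k+4)}\,q^{ik}\,q^{-ikp'}=\sum_{i=1}^3q^{i(4-k(p'-2))}\le3q^{-p'}.$$

Since $3^{1/p'}<2$, the lemma follows. $\square$

**Example 3.2** *For $a=1$ the proof gives the exact value*

$$\operatorname{bias}(H,HG)^{p'}=(q^{k+1}-1)\,q^{k-kp'}\approx q^{1-k(p'-2)}.$$

*If $k=1$ this is small only for $p'>3$. Larger values of $k$ let us approach $p'=2$. At $p'=2$ the value is about $q$ for every $k$. Such a failure is to be expected, since least squares problems have fast algorithms [3].*

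So we must expand vectors gently, by one coordinate per block at a time. Assume that $N=r2^g$ with $g\ge1$, and put $J=rg$. Let the pairs $(b_j,r_j)$, $j=1,\dots,J$, be

$$(2^{g-1},2r-1),\dots,(2^{g-1},r),\ \ (2^{g-2},2r-1),\dots,(2^{g-2},r),\ \ \dots,\ \ (1,2r-1),\dots,(1,r).$$

A vector of *level* $j\ge1$ consists of $b_j$ *blocks* in $\mathbf F^{r_j}$. Vectors of level $0$ are the elements of $\mathbf F^N$. For every $j\ge1$, a vector of level $j-1$ has length $b_j(r_j+1)$. We cut it into $b_j$ *slots* of length $r_j+1$, one for each block of level $j$. For $H\in\mathbf F^{(r_j+1)\times r_j}$, let $E_j(H)$ be the map from level $j$ to level $j-1$ that multiplies each block by $H$ and puts the result in its slot.

Let $S\subseteq\{1,\dots,N\}$ with $1\le|S|\le3$. Divide $\{1,\dots,N\}$ into $b_j$ intervals of equal length, and call the $i$-th block of level $j$ *active* if the $i$-th interval meets $S$. For $j\ge2$, the slot of a block of level $j$ is either one block with the same interval, or two blocks whose intervals are its two halves. For $j=1$ the slot is the interval itself. Thus the slots of the active blocks of level $j$ contain all active blocks of level $j-1$ if $j\ge2$, and all positions in $S$ if $j=1$.

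Our sample space $\Omega$ does not depend on $S$. It consists of all choices of

$$\xi^J\in\mathbf F^r,\qquad H_j\in\mathbf F^{(r_j+1)\times r_j},\qquad B_j\in\mathbf F^{(r_j+1)\times3}\qquad(1\le j\le J),$$

with the uniform distribution. Note that $|\Omega|=q^{O(\log N)}$. For $j=J,\dots,1$ we obtain $\xi^{j-1}$ from $E_j(H_j)\xi^j$ by overwriting the slots of the active blocks with the first columns of $B_j$, one column per slot. Finally we put

$$\lambda^j:=E_1(H_1)\cdots E_j(H_j)\,\xi^j\in\mathbf F^N,\qquad 0\le j\le J .$$

To compare $\lambda^j$ with $\lambda^{j-1}$, let $a$ be the number of active blocks of level $j$. For $H\in\mathbf F^{(r_j+1)\times r_j}$ and $B\in\mathbf F^{(r_j+1)\times a}$, define $\Phi^j(H,B)\in\mathbf F^N$ as follows. Take $E_j(H)\xi^j$, overwrite the slots of the active blocks with the columns of $B$, and apply $E_1(H_1)\cdots E_{j-1}(H_{j-1})$. For each outcome in $\Omega$, the map $\Phi^j$ is linear in the pair $(H,B)$.

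**Lemma 3.3** *The vectors $\lambda^j$ have the following properties.*

*(i) $\lambda^J$ is the same for all sets $S$.*

*(ii) The restriction of $\lambda^0$ to $S$ is uniform, and independent of the other entries of $\lambda^0$.*

*(iii) For every $w$, every linear map $T:\mathbf F^N\to\mathbf F^N$ and $1\le j\le J$,*

$$|\rho(T\lambda^j)-\rho(T\lambda^{j-1})|\le\frac2q\,\mathbf E\,\|u_{T\Phi^j}\|_p .$$

**Proof:** No overwriting enters $\lambda^J$, which gives (i). The entries of $\lambda^0=\xi^0$ in $S$ are distinct entries of $B_1$, on which the other entries do not depend. This gives (ii).

For (iii), let $G$ be the matrix whose columns are the active blocks of $\xi^j$. If $j=J$, then $G=\xi^J$ and there are no inactive blocks. If $j<J$, then $G$ consists of distinct entries of $B_{j+1}$, on which the inactive blocks of $\xi^j$ do not depend. In both cases $\xi^j$ does not depend on $H_1,\dots,H_j$ or $B_j$.

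Now condition on the inactive blocks of $\xi^j$ and on $H_1,\dots,H_{j-1}$. This fixes $\Phi^j$. Let $B$ consist of the first $a$ columns of $B_j$. The matrices $G$, $H_j$ and $B$ are still independent and uniform, and

$$\lambda^j=\Phi^j(H_j,H_jG),\qquad\lambda^{j-1}=\Phi^j(H_j,B).$$

By Lemmas 2.1 and 3.1, the conditional scores of $T\lambda^j$ and $T\lambda^{j-1}$ differ by at most $\frac2q\|u_{T\Phi^j}\|_p$. Taking the expectation proves (iii). $\square$

## 4 The basic construction

Let $T_t:\mathbf F^N\to\mathbf F^N$ keep the first $t$ entries of a vector and replace the others by zero. The number

$$\rho_t:=\rho(T_t\lambda^J)$$

measures how well $w$ agrees with the values of the first $t$ gates. Clearly $\rho_0=w(0)$. We will collect linear functions of $w$ that are small only if $\rho_t$ is almost constant in $t$.

Put $S_1=\{1\}$ and $S_t=\{t',t'',t\}$ for $t\ge2$. A pattern $\sigma\in\mathbf F^{S_t}$ is *admissible* if it obeys gate $t$. This means $\sigma_1=1$ for $t=1$, and $\sigma_t=1+\sigma_{t'}\sigma_{t''}$ for $t\ge2$. For $t=N$ we require in addition that $\sigma_N=1$.

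Fix $t$, and carry out the construction of Section 3 with $S=S_t$. Let $\zeta$ arise from $T_t\lambda^0$ by replacing the entries in $S_t$ by zero. We identify $\mathbf F^{S_t}$ with the vectors in $\mathbf F^N$ that vanish outside $S_t$, and define

$$v(\sigma):=q^{-|S_t|}\sum_{\alpha\in\mathbf F^{S_t}}w(\zeta+\alpha)\,\chi(\alpha^T\sigma),\qquad\sigma\in\mathbf F^{S_t}. \tag{6}$$

Let $u_t$ be the vector of the numbers $q^2v(\sigma)$, where $\sigma$ runs through the inadmissible patterns. It depends on the outcome in $\Omega$, and it is linear in $w$.

**Lemma 4.1** *If the circuit accepts and $w=w^*$, then $u_t=0$ for all $t$. For every circuit and every $w$,*

$$|\rho(T_{t-1}\lambda^0)-\rho(T_t\lambda^0)|\le\frac1q\,\mathbf E\,\|u_t\|_p .$$

*If the circuit rejects and $t=N$, then also $|\rho(T_{N-1}\lambda^0)|\le\frac1q\,\mathbf E\,\|u_N\|_p$.*

**Proof:** Let $\sigma^*$ be the restriction of $s$ to $S_t$. If $w=w^*$, then (3) shows that $v(\sigma)=0$ for $\sigma\ne\sigma^*$. In an accepting circuit $\sigma^*$ is admissible, so $u_t=0$.

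By Lemma 3.3(ii) we have $T_t\lambda^0=\zeta+\alpha$, where $\alpha$ is uniform in $\mathbf F^{S_t}$ and independent of $\zeta$. The vector $T_{t-1}\lambda^0$ arises from it by putting $\alpha_t=0$. Let $\Sigma$ be the set of the $q$ patterns that agree with $\sigma^*$ outside position $t$. Summing (6) over $\Sigma$ cancels the terms with $\alpha_t\ne0$ and multiplies the others by $q$. Therefore

$$\rho(T_t\lambda^0)=\mathbf E\big[w^*(\zeta)\,v(\sigma^*)\big],\qquad\rho(T_{t-1}\lambda^0)=\mathbf E\Big[w^*(\zeta)\sum_{\sigma\in\Sigma}v(\sigma)\Big].$$

Every $\sigma\in\Sigma$ other than $\sigma^*$ is inadmissible, and so satisfies $|v(\sigma)|\le q^{-2}\|u_t\|_p$. This proves the first inequality. If the circuit rejects and $t=N$, then $\sigma^*$ is inadmissible too, which proves the second. $\square$

**Theorem 4.2** *Fix a rational $p\in(1,2)$. Given a circuit with $N$ gates and an integer $\Gamma\ge N$, one can construct a rational matrix $F$, with a distinguished column $0$, and a positive integer $\nu$ such that the following holds.*

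*(a) If the circuit accepts, there is a vector $w^*$ with entries $\pm1$ and $w^*_0=1$ such that $Fw^*$ is a nonzero $0$–$1$ vector with at most $\nu$ ones.*

*(b) If the circuit rejects, then $\|Fw\|_p\ge\Gamma\nu^{1/p}\,|w_0|$ for every real vector $w$.*

*The construction is deterministic and takes time $(\log\Gamma)^{O(1)}$ on $\Gamma^{O(\log N)}$ processors. The number $\nu$ and the dimensions of $F$ are at most $\Gamma^{O(\log N)}$, and $F$ has at least $N$ rows. Its entries and their common denominator are at most $\Gamma^{O(1)}$ in absolute value.*

**Proof:** We may assume $N=r2^g$, at the cost of a constant factor in $N$. Let $q$ be the smallest power of $2$ with

$$q\ge2N(2J+1)\Gamma .$$

For each gate $t$ and each outcome in $\Omega$ we take the following $2J+1$ *pieces*, all formed with $S=S_t$:

$$u_t,\qquad u_{T_{t-1}\Phi^j},\qquad u_{T_t\Phi^j}\qquad(1\le j\le J).$$

There are $\nu:=N(2J+1)|\Omega|$ pieces in total, counted with repetitions. Their concatenation is a linear function $Fw$ of the unknowns $w(\lambda)$ that occur in them. We put $w_0=w(0)$. Statement (a) follows from Lemmas 2.1 and 4.1.

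Now let the circuit reject. For $t<N$ we pass from $\rho_{t-1}$ to $\rho_t$ through the scores of

$$T_{t-1}\lambda^J,\ \dots,\ T_{t-1}\lambda^0,\ T_t\lambda^0,\ \dots,\ T_t\lambda^J .$$

By Lemma 3.3(i) the chains for successive gates fit together. For $t=N$ we stop at $T_{N-1}\lambda^0$. Lemmas 3.3(iii) and 4.1 bound all successive differences, as well as the last score, and they use each piece at most once. Since $\rho_0=w_0$, the triangle inequality and Hölder's inequality give

$$|w_0|\le\frac{2}{q|\Omega|}\sum_{\text{pieces }u}\|u\|_p\le\frac{2\,\nu^{1-1/p}}{q|\Omega|}\,\|Fw\|_p\le\frac{\|Fw\|_p}{\Gamma\nu^{1/p}} .$$

This is (b).

Each piece has $q^{O(1)}$ entries and involves $q^{O(1)}$ unknowns, and $q=\Gamma^{O(1)}$. Together with (4) and (6) this gives the size bounds. A polynomial defining $\mathbf F$ is found by parallel exhaustive search. The index $\lambda$ of each unknown is computed in $O(J)$ parallel rounds of multiplications by matrices of constant size. Equal indices are identified by sorting. All pieces are treated simultaneously, and none of these steps uses $s$. $\square$

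## 5 From norms to signs

We now replace the norm by random inequalities. Their coefficients have a heavy right tail and a light left tail. The heavy tail makes the inequalities sensitive to the $\ell_p$-norm. The light tail ensures that the nonnegative vector $Fw^*$ satisfies all of them.

Let $\frac32\le p<2$ and $\tau=\tan(\pi p/2)$. For $\beta\in[-1,1]$, let $Z_\beta$ be the stable random variable with characteristic function

$$\mathbf E\exp(itZ_\beta)=\exp\big(-|t|^p(1-i\beta\tau\operatorname{sign}t)\big). \tag{7}$$

We use the following standard facts [20, Chapter 1]. Such a variable exists and has mean zero, and

$$\mathbf E\exp(-tZ_1)=\exp\big(t^p/|\cos(\pi p/2)|\big),\qquad t\ge0. \tag{8}$$

By the inversion formula of Gil-Pelaez [7], the distribution function of $Z_\beta$ is

$$\Psi_\beta(x)=\frac12-\frac1\pi\int_0^\infty \exp(-t^p)\,\frac{\sin(\beta\tau t^p-xt)}{t}\,dt. \tag{9}$$

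**Lemma 5.1** *These variables have the following properties.*

*(i) Let the entries of $a$ be independent copies of $Z_1$, and let $u\ne0$ be a fixed vector. Then $a^Tu/\|u\|_p$ is distributed as $Z_\beta$ for some $\beta\in[-1,1]$. If $u\ge0$, then $\beta=1$.*

*(ii) The density of $Z_\beta$ is at most $\frac12$, and $|\Pr[Z_\beta>x]-\Pr[Z_\beta<-x]|\le|\tau|$ for all real $x$.*

*(iii) For $x>0$ one has $\Pr[Z_1\le-x]\le5\exp(-x)$ and $\Pr[|Z_1|>x]\le4/x$.*

**Proof:** Multiplying the characteristic functions gives (i), with $\beta=\sum_i|u_i|^p\operatorname{sign}(u_i)/\|u\|_p^p$.

By (7) the density is at most $\frac1\pi\int_0^\infty\exp(-t^p)\,dt<\frac12$. By (9),

$$|1-\Psi_\beta(x)-\Psi_\beta(-x)|=\frac2\pi\left|\int_0^\infty\exp(-t^p)\,\frac{\sin(\beta\tau t^p)\cos(xt)}{t}\,dt\right|\le\frac{2|\tau|}{\pi}\int_0^\infty t^{p-1}\exp(-t^p)\,dt\le|\tau| .$$

This proves (ii).

From (8) we get $\mathbf E\exp(-Z_1)\le\exp(\sqrt2)<5$. Since $Z_1$ has mean zero and $\max(-x,0)\le\exp(-x-1)$, we also get $\mathbf E|Z_1|\le2\exp(\sqrt2-1)<4$. Markov's inequality yields both bounds in (iii). $\square$

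We also need the Vapnik–Chervonenkis inequality for halfspaces [4, Chapters 12 and 13]. Take $\ell$ independent samples from a distribution on $\mathbf R^M$. Then, except with probability at most

$$8(\ell+1)^{M+1}\exp(-\ell\delta^2/32), \tag{10}$$

every open affine halfspace contains a fraction of the samples that is within $\delta$ of its probability.

Call a vector $x\in\mathbf R^\ell$ *$\varepsilon$-balanced* if

$$|\{k:x_k>b\}|-|\{k:x_k<-b\}|\le\varepsilon\ell\qquad\text{for all }b\in\mathbf R .$$

Taking $b=0$ shows that such a vector has at most $\frac12(1+\varepsilon)\ell$ positive entries.

**Theorem 5.2** *For every fixed $\varepsilon\in(0,1)$ there is a fast algorithm that maps a circuit with $N$ gates to an integer $\ell\times d$ matrix $C$. The numbers $\ell$, $d$ and $|C_{kj}|$ are at most $2^{O(\log^2N)}$, and $\ell$ is a power of $2$. With probability at least $0.9$ the following holds.*

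*(a) If the circuit accepts, then $Cw^*\ge e$ for some $w^*\in\{-1,1\}^d$ with $w^*_0=1$.*

*(b) If the circuit rejects, then $Cw$ is $\varepsilon$-balanced for every $w\in\mathbf R^d$.*

**Proof:** Take a rational $\delta\in(0,\varepsilon/5]$, and a rational $p\in[\frac32,2)$ so close to $2$ that $|\tau|\le\delta$. Apply Theorem 4.2 with $\Gamma=N$, and let $F$ have size $M\times d$. Let $\ell$ and $\theta$ be the smallest powers of $2$ with $\ell\ge M^2$ and $\theta\ge\nu^{1/p}$. Put

$$\kappa=\log_2\ell+9=O(\log^2N).$$

We may assume that $N$ is large. Since $M\ge N$, we may therefore assume that $2\kappa\le\delta N$ and that (10) is at most $0.01$.

Let $Z$ be an $\ell\times M$ matrix of independent copies of $Z_1$. Let $h$ be the largest number $2^{-i}$ with $h\le\delta/M$. We obtain $\tilde Z$ by rounding each entry of $Z$ down to a multiple of $h$, except that entries of absolute value above $400\ell M$ are replaced by zero. By Lemma 5.1(iii), this exception occurs somewhere in the matrix with probability at most $0.01$. If it does not occur, then

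$$\|(\tilde Z-Z)u\|_\infty\le h\|u\|_1\le\delta\|u\|_p\qquad\text{for all }u\in\mathbf R^M. \tag{11}$$

Define the matrix $C'$ by

$$C'w=\tilde ZFw+\kappa\theta w_0\,e,$$

and let $C$ be $C'$ times the common denominator of its entries. The size bounds are clear.

Suppose that the circuit accepts, and let $u=Fw^*$. Then $0\ne u\ge0$ and $\|u\|_p\le\theta$. By Lemma 5.1(i) and (iii), all entries of $Zu$ exceed $-(\kappa-2)\|u\|_p$, except with probability at most $5\ell\exp(2-\kappa)<0.01$. Together with (11) this gives $C'w^*\ge\theta e\ge e$, and hence (a).

Suppose that the circuit rejects. Assume that (11) holds, and that the rows of $Z$ satisfy the conclusion of the Vapnik–Chervonenkis inequality. Let $w$ be arbitrary and put $u=Fw$. If $u=0$, then $w_0=0$ by Theorem 4.2(b). So $C'w=0$, and this vector is balanced.

Otherwise we scale $w$ by a positive factor so that $\|u\|_p=1$. Theorem 4.2(b) gives $\kappa\theta|w_0|\le2\kappa/N\le\delta$, and therefore

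$$\|C'w-Zu\|_\infty\le2\delta .$$

Let $\beta$ be as in Lemma 5.1(i), and let $b$ be real. By the density bound, the fraction of entries of $C'w$ above $b$ is at most

$$\Pr[Z_\beta>b-2\delta]+\delta\le\Pr[Z_\beta>b]+2\delta .$$

In the same way, the fraction below $-b$ is at least $\Pr[Z_\beta<-b]-2\delta$. By Lemma 5.1(ii) the difference is at most $5\delta\le\varepsilon$. This proves (b).

It remains to generate $\tilde Z$ from random bits. Its entries are independent and take $2^{O(\log^2N)}$ possible values. The integrand in (9) is bounded by $|x|+1$, decays exponentially, and has a derivative bounded by a polynomial in $|x|$ and $1/t$. So for any constant $c$, Riemann sums with $2^{O(\log^2N)}$ terms give the probabilities of all these values with error at most $2^{-c\log^2N}$. The terms are evaluated and added in parallel. Thus a fast algorithm can sample $\tilde Z$ up to total variation distance $0.01$. The total failure probability is below $0.1$. $\square$

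We say that system (1) is *well scaled* if the entries of $A$ are at most $n$ in absolute value and (1) has a solution in $\{1,\dots,n\}^n$. Our main result follows.

**Theorem 5.3** *For every fixed $\varepsilon\in(0,\frac12)$ there is a fast algorithm that maps a circuit with $N$ gates to an integer $m\times n$ matrix $A$ of rank $m$, with $n\le2^{O(\log^2N)}$ and $|A_{ij}|\le n$. With probability at least $0.9$ the following holds.*

*(a) If the circuit accepts, then (1) is feasible and well scaled.*

*(b) If the circuit rejects, then $|K(x)|\ge(\frac12-\varepsilon)n$ for every $x\in\mathcal N_A$.*

**Proof:** Take $C$ from Theorem 5.2. Let $W$ be $1$ plus the largest $\ell_1$-norm of its rows. Repeat every row $\lceil(5W+2d)/\varepsilon\rceil$ times, and call the resulting $m\times d$ matrix $\bar C$. Repetition preserves both conclusions of Theorem 5.2. With $e_0$ the unit vector of column $0$, put

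$$A=\begin{bmatrix}\bar C\,(3I-2ee_0^T)&\ -3I\end{bmatrix},\qquad n=d+m .$$

This matrix has rank $m$, and its entries are at most $5W\le n$ in absolute value.

The substitution $x'=w+2w_0e$ is invertible, with $3w=(3I-2ee_0^T)x'$. Hence

$$\mathcal N_A=\{(w+2w_0e,\ \bar Cw):w\in\mathbf R^d\}.$$

In case (a), the choice $w=w^*$ gives integer entries between $1$ and $\max(3,W)\le n$. In case (b), every $x\in\mathcal N_A$ has at most $d+\frac12(1+\varepsilon)m$ positive entries. Since $d\le\varepsilon m/2$, this is at most $(\frac12+\varepsilon)n$. $\square$

## 6 Consequences for algorithms

We first return to the question of the introduction.

**Corollary 6.1** *Fix $\varepsilon\in(0,\frac12)$. Consider a parallel algorithm with $2^{(\log n)^{O(1)}}$ processors that, for every well-scaled system (1), finds with probability at least $\frac23$ a rational vector $x\in\mathcal N_A$ with $|K(x)|<(\frac12-\varepsilon)n$.*

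*(i) If its time is $(\log n)^{O(1)}$, then (H) is false.*

*(ii) If its time is $2^{o(\sqrt{\log n})}$, then all circuits with $N$ gates can be evaluated in randomized parallel time $N^{o(1)}$ on quasi-polynomially many processors.*

**Proof:** Given a circuit, construct $A$ by Theorem 5.3 and run three independent copies of the algorithm. Accept if one of them returns a vector $x$ with $Ax=0$ and $|K(x)|<(\frac12-\varepsilon)n$. These conditions can be checked fast. We err with probability at most $0.1$ if the circuit rejects, and at most $0.1+\frac1{27}$ if it accepts. The time bounds follow from $\log n=O(\log^2N)$. $\square$

Projections can be computed fast [3], and so can the sets $K(z)$, the averages over them and the cuts of [19]. So Corollary 6.1 covers the variants of Chubanov's method built from these operations, as long as they work with numbers of polynomial length. Under (H), polylogarithmically many iterations cannot bring the fraction of violated inequalities below $49\%$ on all well-scaled systems. This holds however many indices, cuts or rescalings are processed at once. It also holds for interior point methods whose iterations are fast.

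**Remark 6.2** *The constant $\frac12$ cannot be improved. If (1) is feasible, then no row of $P_A$ vanishes. For $y$ uniform in $\{1,\dots,4n\}^n$, each entry of $z=P_Ay$ is therefore zero with probability at most $1/(4n)$. With probability at least $\frac34$ no entry is zero, and then $|K(z)|\le n/2$ or $|K(-z)|\le n/2$.*

Next we turn to the problem solved by the perceptron. A learner is given $d$, $\gamma$ and independent examples $(a,l)$ from an unknown distribution. Here $a$ lies in the unit ball of $\mathbf R^d$, $l=\pm1$, and some unit vector $w$ satisfies $l\,a^Tw\ge\gamma$ for all examples. The *accuracy* of a halfspace $\{a:a^Tw>b\}$ is the probability that membership in it agrees with the label $l$. Long and Servedio [16] asked whether learning is possible in time polylogarithmic in $d/\gamma$ with polynomially many processors.

**Corollary 6.3** *Assume (H) and fix $\varepsilon\in(0,\frac12)$. No learner with time $(\log(d/\gamma))^{O(1)}$ and $2^{(\log(d/\gamma))^{O(1)}}$ processors outputs, for all such distributions and with probability at least $\frac23$, a rational halfspace of accuracy at least $\frac12+\varepsilon$.*

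**Proof:** Take $C$ and $W$ as in the proof of Theorem 5.3. We generate examples $(l\,c/W,\ l)$, where $c$ is a uniformly chosen row of $C$ and $l$ is an independent uniform sign. In case (a) of Theorem 5.2, the unit vector $w^*/\sqrt d$ has margin at least $\gamma:=1/(Wd)$. Note that $\log(d/\gamma)=O(\log^2N)$.

The accuracy of $\{a:a^Tw>b\}$ equals

$$\tfrac12+\tfrac12\big(\Pr[c^Tw>Wb]-\Pr[c^Tw<-Wb]\big).$$

In case (b) this is at most $\frac12+\frac\varepsilon2$ for all $w$ and $b$. The accuracy can be computed exactly by a fast algorithm. So three runs of the learner would decide the circuit, as in the proof of Corollary 6.1. $\square$

Finally, Theorem 4.2 by itself separates least squares from the other $\ell_p$-norms.

**Corollary 6.4** *Assume (H). Fix $\delta\in(0,1)$ and a rational $p>1$ with $p\ne2$. No fast algorithm approximates the minimum of $\|x\|_p$ over a rational affine subspace within the factor $2^{(\log L)^{1-\delta}}$, where $L$ is the input length.*

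**Proof:** Let first $p<2$. Apply Theorem 4.2 with $\Gamma=2^{\lceil\log_2N\rceil^k}$, where $k>1/\delta$ is a fixed integer. The number

$$\mu=\min\{\|Fw\|_p:w_0=1\}$$

is at most $\nu^{1/p}$ if the circuit accepts, and at least $\Gamma\nu^{1/p}$ if it rejects. We have $\log L=O(\log^{k+1}N)$ and $(k+1)(1-\delta)<k$. So for large $N$ the stated factor is below $\sqrt\Gamma$, and an approximation would decide the circuit.

The entries of a piece $u_\Phi$ add up to $w_0$, so $\mu>0$. By duality,

$$\min\{\|v\|_{p'}:F^Tv=e_0\}=\max\{w_0:\|Fw\|_p\le1\}=1/\mu .$$

This gives the same gap for every rational exponent $p'>2$. $\square$

## 7 Concluding remarks

Repairing many violated inequalities at once can save many iterations, as the experiments in [19] show, and our results do not exclude gains by powers of $n$. They show that under (H) the work cannot be compressed into polylogarithmically many parallel steps. This remains so during the phase in which almost half of the inequalities are violated, and on systems with a solution in small integers.

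The reduction has two limitations. It is randomized, although randomness enters only through the matrix $\tilde Z$. It also has quasi-polynomial size, because each of the $O(\log N)$ levels in Section 3 uses $O(\log N)$ fresh bits. A reduction of polynomial size would allow one to replace (H) by the assumption that P is not contained in randomized NC, for algorithms with polynomially many processors. It would also raise the bound in Corollary 6.1(ii) to $n^{o(1)}$.

Corollary 6.3 concerns learners that output a halfspace. It makes no statement about learners that may use other hypotheses.
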